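\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{obs}{Observation}
\renewcommand{\theobs}{\Alph{obs}}
\newtheorem{con}{Condition}
\DeclareMathOperator{\KL}{D_{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sf}[1]{\ensuremath{(\mathrm{S}_{#1})}}
\newcommand{\Ff}[1]{\ensuremath{(\mathrm{F}_{#1})}}

\title{A Short Disproof of the Free Energy Lemma for Beliefs\\ Parameterised Only by Internal Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biehl, Pollock and Kanai proved that the original free energy lemma is false if the variational density may depend only on the internal coordinates. Their result covers three forms of the equations of motion and holds even for ergodic systems that satisfy both definitions of a Markov blanket. We give a short proof of the full result. One family of four-dimensional linear systems, with two parameters equal to $0$ or $1$, supplies all three counterexamples, and one derivative of the KL divergence gives the contradiction in each. There is no matrix equation to solve, and the variational density is never differentiated. For these systems the argument also shows that the gradient flow of any such differentiable free energy misses the true flow by at least $1$ in mean square. Later formulations of the free energy principle, which parameterise beliefs differently, are not addressed.
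\end{abstract}

\section*{Overview}

The Free Energy Lemma of \citep{friston2013} says that, in an ergodic system with a Markov blanket, the active and internal coordinates follow the gradient of a variational free energy. The main result of Biehl, Pollock and Kanai \citep[Observation~4]{bpk} is that this is false when read literally, and that it stays false for two more general forms of the gradient flow. Here we prove that result by a shorter route. We first fix the setting, then outline the argument and its relation to earlier work.

Consider an ergodic system
\begin{equation}\label{eq:sde}
\dot x=f(x)+\omega,\qquad x=(\psi,s,a,\lambda),
\end{equation}
with external, sensory, active and internal coordinates, in that order. The noise $\omega$ is white and Gaussian with block diagonal covariance $2\Gamma$, and $p^*$ denotes the ergodic density. A Markov blanket has been defined by each of the following conditions.

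\begin{con}\label{con:flow}
The components $f_\psi,f_s$ do not depend on $\lambda$, and $f_a,f_\lambda$ do not depend on $\psi$.
\end{con}

\begin{con}\label{con:fact}
Under $p^*$, the coordinates $\psi$ and $\lambda$ are independent given $(s,a)$.
\end{con}

As in \citep{bpk,friston2013,kwon}, the flow is written $f=(\Gamma+R)\nabla\ln p^*$ with $R$ constant and antisymmetric. Put $A=\Gamma+R$. A \emph{variational density} is any family $q(\psi|\lambda)$ of probability densities in $\psi$ indexed by $\lambda$ alone. Its free energy is $F=W+D$, where
\[
W(s,a,\lambda)=-\ln p^*(s,a,\lambda),\qquad
D(s,a,\lambda)=\int q(\psi|\lambda)\ln\frac{q(\psi|\lambda)}{p^*(\psi|s,a,\lambda)}\,d\psi .
\]
The three forms of the flow differ in the blocks of $A$ that they keep:
\[
B_1=\begin{pmatrix}0&A_{aa}&0\\0&0&A_{\lambda\lambda}\end{pmatrix},\quad
B_2=\begin{pmatrix}0&A_{aa}&A_{a\lambda}\\0&A_{\lambda a}&A_{\lambda\lambda}\end{pmatrix},\quad
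B_3=\begin{pmatrix}A_{as}&A_{aa}&A_{a\lambda}\\A_{\lambda s}&A_{\lambda a}&A_{\lambda\lambda}\end{pmatrix}.
\]
Each has a version in terms of the surprisal $W$ and a version in terms of $F$, with gradients taken in $(s,a,\lambda)$:
\[
\Sf{k}\quad \begin{pmatrix}f_a\\f_\lambda\end{pmatrix}=-B_k\nabla W,
\qquad\qquad
\Ff{k}\quad \begin{pmatrix}f_a\\f_\lambda\end{pmatrix}=-B_k\nabla F .
\]
We say that \Ff{k} holds if $F$ is finite, the derivatives involved exist, and the equality is true at every point. In \citep{bpk}, \Sf{1}, \Sf{2} and \Sf{3} are Equations (19)--(20), (21)--(22) and (17)--(18). Likewise \Ff{1}, \Ff{2} and \Ff{3} are Equations (29)--(30), (37)--(38) and (39)--(40). (The last two pairs are printed there without the minus sign that the accompanying proof uses. Section~\ref{sec:size} covers the printed sign as well.)

The Free Energy Lemma passes from \Sf{1} to \Ff{1}. The result to be proved is that, for each $k$, a system can satisfy both conditions and \Sf{k}, violate \Sf{j} for all $j<k$, and admit no $q$ for which \Ff{k} holds. The proof has three steps, one per section.
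\begin{description}
\item[Step 1] Prescribe $p^*$ as a product of four standard normal factors, and choose $R$ so that Condition~\ref{con:flow} holds.
\item[Step 2] Read off from the entries of $R$ which of the forms \Sf{k} are valid.
\item[Step 3] Show that \Ff{k} would make the mean of $q(\cdot|\lambda)$ equal to $a$ for every $a$.
\end{description}

The closest earlier work, and the only other proof of the three cases known to us, is \citep[Appendices B and C]{bpk}. It expands all three partial gradients of $D$, one of which involves the entropy and second moment of $q$. It then derives separate constraints on the system for each $k$ and violates them with three different drift matrices. For each of these, $R$ must be found from a linear matrix equation and $p^*$ from a matrix inversion. The third example has entries such as $479/(1786\sqrt2)$.

We keep three ideas from that proof: the use of linear systems, the reduction to $B_k\nabla D=0$, and the insight that \Ff{1} is obstructed when the posterior depends on $a$. Our example for $k=1$ is theirs with different coefficients. Building a diffusion from a given density and an antisymmetric matrix is also a known device \citep{hwang,ma}, used for Markov blankets in \citep{dacosta}. What we add is the family in Step~1 and the elimination in Step~3, which lets the obstruction for $k=1$ settle the two harder cases too. The relation between Conditions~\ref{con:flow} and~\ref{con:fact} is studied further in \citep{reply,aguilera,heins}.

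\section{Dynamics from a Prescribed Ergodic Density}\label{sec:dyn}

Throughout, $\Gamma=I$. We use the following standard fact \citep{hwang}, and include its proof for completeness.

\begin{obs}\label{obs:ou}
Let $V(x)=\frac12x^\top Ux$ with $U$ symmetric positive definite, and let $R$ be antisymmetric. Then \eqref{eq:sde} with $f=-(I+R)\nabla V$ is ergodic, and $p^*\propto e^{-V}$.
\end{obs}

\begin{proof}
Put $M=-(I+R)U$ and $\Sigma=U^{-1}$, so that $M\Sigma+\Sigma M^\top=-2I$. Along $\dot x=Mx$ we have $\dot V=-|\nabla V|^2\le-cV$ for some $c>0$, so $e^{tM}\to0$. The solution of \eqref{eq:sde} started at $x_0$ is Gaussian, with mean $e^{tM}x_0$ and covariance
\[
2\int_0^te^{rM}e^{rM^\top}dr=\Sigma-e^{tM}\Sigma e^{tM^\top}.
\]
Hence $N(0,\Sigma)$ is invariant and is the limiting law from every starting point, which gives ergodicity.
\end{proof}

(In \citep{bpk}, $R$ is specified as the solution of $MR+RM^\top=M-M^\top$. Ours is that solution, because the equation just says that $M(I-R)=-(I+R)U(I+R)^\top$ is symmetric.)

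Now let $\psi,s,a,\lambda$ be scalars. For real parameters $\alpha,\beta$, define $f=-A\nabla V$ by
\begin{equation}\label{eq:family}
V=\tfrac12\left[(\psi-a)^2+s^2+a^2+(\lambda-\alpha a)^2\right],\qquad
A=\begin{pmatrix}
1&0&-1&-\alpha\\
0&1&-\beta&-\alpha\beta\\
1&\beta&1&-\alpha\\
\alpha&\alpha\beta&\alpha&1
\end{pmatrix}.
\end{equation}
Only the first square in $V$ contains $\psi$, and only the last contains $\lambda$. The matrix is chosen so that its lower half annihilates the gradient of the first square and its upper half annihilates that of the last.

\begin{obs}\label{obs:blanket}
The system \eqref{eq:family} is ergodic and satisfies Conditions~\ref{con:flow} and~\ref{con:fact}. With $\varphi$ the standard normal density,
\begin{equation}\label{eq:post}
p^*(\psi|s,a,\lambda)=\varphi(\psi-a),\qquad
W=\tfrac12\left[s^2+a^2+(\lambda-\alpha a)^2\right]+\mathrm{const}.
\end{equation}
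\end{obs}

\begin{proof}
Since $V$ is positive definite and $A-I$ is antisymmetric, Observation~\ref{obs:ou} gives ergodicity and
\[
p^*=\varphi(\psi-a)\,\varphi(s)\,\varphi(a)\,\varphi(\lambda-\alpha a).
\]
This product yields Condition~\ref{con:fact} and \eqref{eq:post}. Next,
\[
\nabla V=(\psi-a)\,u+(0,s,a,0)^\top+(\lambda-\alpha a)\,v,\qquad
u=(1,0,-1,0)^\top,\quad v=(0,0,-\alpha,1)^\top .
\]
The last two rows of $A$ annihilate $u$, so $f_a,f_\lambda$ do not contain $\psi$. The first two annihilate $v$, so $f_\psi,f_s$ do not contain $\lambda$. This is Condition~\ref{con:flow}.
\end{proof}

\section{Expression via Partial Gradients}\label{sec:forms}

For the system \eqref{eq:family}, the three matrices are
\begin{equation}\label{eq:B}
B_1=\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix},\qquad
B_2=\begin{pmatrix}0&1&-\alpha\\0&\alpha&1\end{pmatrix},\qquad
B_3=\begin{pmatrix}\beta&1&-\alpha\\ \alpha\beta&\alpha&1\end{pmatrix}.
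\end{equation}
The parameters therefore switch the extra terms on one after the other. We call the choices
\[
(\alpha,\beta)=(0,0),\quad(1,0),\quad(1,1)
\]
\emph{systems} 1, 2 and 3.

\begin{obs}\label{obs:forms}
System $k$ satisfies \Sf{k} and violates \Sf{j} for every $j<k$.
\end{obs}

\begin{proof}
Up to a constant, $V=W+\frac12(\psi-a)^2$. Since the last two rows of $A$ annihilate $u$, \Sf{3} holds for all $\alpha,\beta$. The Hessian of $W$ is positive definite, so $\nabla W$ takes every value in $\mathbb R^3$. A row of \Sf{j} thus holds exactly when that row of $B_j$ equals the corresponding row of $B_3$. By \eqref{eq:B}, system $k$ has $B_k=B_3$ and $B_j\ne B_3$ for $j<k$.
\end{proof}

\section{Failure of the Free Energy Lemma}\label{sec:fel}

If $a$ varies while $\lambda$ is held fixed, the posterior \eqref{eq:post} is translated and $q$ stays where it is. Their divergence cannot then remain constant, yet each of the three free energy forms requires it to. This gives the main result. The cases $k=1,2,3$ are parts (i), (ii), (iii) of \citep[Observation~4]{bpk}.

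\begin{obs}[Biehl, Pollock and Kanai]\label{obs:main}
For each $k\in\{1,2,3\}$ there is an ergodic linear system \eqref{eq:sde}, with four scalar coordinates and $\Gamma=I$, such that:
\begin{itemize}
\item Conditions~\ref{con:flow} and~\ref{con:fact} both hold;
\item \Sf{k} holds, and \Sf{j} fails for every $j<k$;
\item \Ff{k} holds for no variational density $q(\psi|\lambda)$.
\end{itemize}
\end{obs}

\begin{proof}
Take system $k$. The first two claims are Observations~\ref{obs:blanket} and~\ref{obs:forms}. Suppose that \Ff{k} holds for some $q$, so that in particular $D$ is finite. By \eqref{eq:post}, $D=D(a,\lambda)$ does not depend on $s$, and it is the $q$-expectation of
\[
\ln\frac{q(\psi|\lambda)}{\varphi(\psi-a)}=\ln\frac{q(\psi|\lambda)}{\varphi(\psi)}-a\psi+\frac{a^2}2 .
\]
Finiteness at $a=0$ and $a=1$ shows that $q(\cdot|\lambda)$ has a finite mean $\mu(\lambda)$. Therefore $D(a,\lambda)=D(0,\lambda)-a\mu(\lambda)+a^2/2$, and
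\begin{equation}\label{eq:Da}
\partial_aD=a-\mu(\lambda).
\end{equation}
Subtracting \Ff{k} from \Sf{k} gives $B_k\nabla D=0$. As $B_k=B_3$ and $\partial_sD=0$, this reads
\[
\partial_aD-\alpha\,\partial_\lambda D=0,\qquad \alpha\,\partial_aD+\partial_\lambda D=0 .
\]
Adding $\alpha$ times the second equation to the first gives $(1+\alpha^2)\,\partial_aD=0$. By \eqref{eq:Da}, $a=\mu(\lambda)$ for all $a$ and $\lambda$, which is impossible.
\end{proof}

The proof of the main result is now complete. The remaining sections are supplementary.

\section{Size of the Discrepancy}\label{sec:size}

One might hope that \Ff{k} at least holds on typical states, or can be met to any desired accuracy. For our systems the same elimination excludes both possibilities.

\begin{obs}\label{obs:size}
In system $k$, let $q(\psi|\lambda)$ have a finite, differentiable free energy, and let $e=(f_a,f_\lambda)^\top+B_k\nabla F$ be the error in \Ff{k}. Then $e\neq0$ almost surely under $p^*$, and $\E_{p^*}|e|^2\ge1$.
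\end{obs}

\begin{proof}
We have $e=B_3\nabla D$, so $e_a+\alpha e_\lambda=(1+\alpha^2)(a-\mu(\lambda))$ by \eqref{eq:Da}. The Cauchy--Schwarz inequality gives
\[
|e|^2\ge(1+\alpha^2)\,(a-\mu(\lambda))^2 .
\]
By \eqref{eq:post}, the law of $a$ given $\lambda$ is Gaussian with variance $1/(1+\alpha^2)$. Both claims follow by conditioning on $\lambda$.
\end{proof}

Observation~\ref{obs:main} also remains true if the minus sign in \Ff{k} is dropped. Comparison with \Sf{k} then gives $B_3\nabla(2W+D)=0$. Since $(1,\alpha)B_3=(1+\alpha^2)(\beta,1,0)$, it follows that $(\beta\partial_s+\partial_a)(2W+D)=0$. On the line $s=\lambda=0$ this says $(3+2\alpha^2)a=\mu(0)$ for all $a$, again a contradiction.

\section{Consequences for the Other Counterexamples in \citep{bpk}}

In system 3, each row of $B_1$ and of $B_2$ differs from the corresponding row of $B_3$. By the proof of Observation~\ref{obs:forms}, all four scalar equations in \Sf{1} and \Sf{2} then fail, although both blanket conditions hold. This is Observation~2 of \citep{bpk}, which therefore needs no example of its own.

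Observations 1 and 5 of that paper do not enter the main proof. They too can be checked with very little calculation.

\begin{obs}[Biehl, Pollock and Kanai]\label{obs:rest}
Among ergodic linear systems \eqref{eq:sde}:
\begin{description}
\item[(a)] each of Conditions~\ref{con:flow} and~\ref{con:fact} can hold without the other;
\item[(b)] there is a system satisfying both conditions and all three \Sf{k} in which, for every $c\ge0$, some $q(\psi|\lambda)$ satisfies all three \Ff{k} and has $D>c$ everywhere.
\end{description}
\end{obs}

\begin{proof}
The examples are given in Appendix~\ref{app:rest}.
\end{proof}

\section{Conclusions}

The three cases of the result of Biehl, Pollock and Kanai can be traced to a single cause. In the systems \eqref{eq:family}, each form of the lemma forces the divergence to be constant in $a$, whereas it is a quadratic in $a$ with leading coefficient $\frac12$ whatever $q(\psi|\lambda)$ is chosen. Prescribing the ergodic density in advance reduces the check of the blanket conditions to one factorisation and four inner products.

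The scope is the same as in \citep{bpk}. If $q$ may depend on $(s,a)$, one can take it to be the posterior, and \Ff{k} becomes \Sf{k}. The argument says nothing about beliefs parameterised by the most likely or expected internal state \citep{friston2019,dacosta}. Finally, our examples, like the earlier three, have $R_{a\psi}\ne0$. They therefore lie outside the narrower class of systems proposed in the reply \citep{reply}, which excludes that coupling by assumption.

\appendix
\section{Counterexamples for Observation~\ref{obs:rest}}\label{app:rest}

\paragraph{Condition~\ref{con:fact} without Condition~\ref{con:flow}.}
Apply Observation~\ref{obs:ou} with $V=\frac12|x|^2$ and $R_{\lambda\psi}=-R_{\psi\lambda}=1$, the other entries of $R$ being zero. All four coordinates are independent under $p^*$, but $f_\lambda=-\lambda-\psi$. This is the example of \citep[Remark~3.1]{dacosta} with a simpler density.

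\paragraph{Condition~\ref{con:flow} without Condition~\ref{con:fact}.}
Take $f=(2s-\psi,\,-s,\,-a,\,2s-\lambda)$, which satisfies Condition~\ref{con:flow}. All eigenvalues of the drift matrix equal $-1$, so the system is ergodic with a centred Gaussian $p^*$. The coordinate $a$ is independent of the rest, and $\E s^2=1$. Stationarity of the mixed second moments gives
\[
\E\psi s=\E\lambda s=\E s^2=1,\qquad \E\psi\lambda=\E\psi s+\E\lambda s=2 .
\]
The covariance of $\psi$ and $\lambda$ given $(s,a)$ is thus $2-1\cdot1=1\neq0$. Dependence caused by a common driver in this way is treated in general in \citep{boege}.

\paragraph{Arbitrarily large divergence.}
Apply Observation~\ref{obs:ou} with $R=0$ and $V=\frac12[(\psi-s)^2+s^2+a^2+\lambda^2]$. Then $f=(s-\psi,\,\psi-2s,\,-a,\,-\lambda)$, the posterior is $\varphi(\psi-s)$, and $W=\frac12(s^2+a^2+\lambda^2)+\mathrm{const}$. Both conditions hold, $B_1=B_2=B_3$, and every \Sf{k} holds. Following \citep[Appendix~D]{bpk}, choose a Gaussian $q$ that ignores $\lambda$. For $q=N(0,\sigma^2)$,
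\[
D=\tfrac12\left(s^2+\sigma^2-1-\ln\sigma^2\right).
\]
This depends on neither $a$ nor $\lambda$, so every \Ff{k} holds. Its minimum over $s$ tends to infinity with $\sigma$.

\begin{thebibliography}{99}

\bibitem{aguilera}
M.~Aguilera, B.~Millidge, A.~Tschantz and C.~L. Buckley (2022).
How particular is the physics of the free energy principle?
\emph{Physics of Life Reviews} 40, 24--50. arXiv:2105.11203.

\bibitem{bpk}
M.~Biehl, F.~A. Pollock and R.~Kanai (2021).
A technical critique of some parts of the free energy principle.
\emph{Entropy} 23(3), 293. arXiv:2001.06408.

\bibitem{boege}
T.~Boege, M.~Drton, B.~Hollering, S.~Lumpp, P.~Misra and D.~Schkoda (2024).
Conditional independence in stationary diffusions.
arXiv:2408.00583.

\bibitem{dacosta}
L.~Da~Costa, K.~Friston, C.~Heins and G.~A. Pavliotis (2021).
Bayesian mechanics for stationary processes.
\emph{Proceedings of the Royal Society A} 477, 20210518. arXiv:2106.13830.

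\bibitem{friston2013}
K.~Friston (2013).
Life as we know it.
\emph{Journal of the Royal Society Interface} 10, 20130475.

\bibitem{friston2019}
K.~Friston (2019).
A free energy principle for a particular physics.
arXiv:1906.10184.

\bibitem{reply}
K.~Friston, L.~Da~Costa and T.~Parr (2021).
Some interesting observations on the free energy principle.
\emph{Entropy} 23(8), 1076. arXiv:2002.04501.

\bibitem{heins}
C.~Heins and L.~Da~Costa (2022).
Sparse coupling and Markov blankets: A comment on ``How particular is the physics of the free energy principle?'' by Aguilera, Millidge, Tschantz and Buckley.
arXiv:2205.10190.

\bibitem{hwang}
C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu (1993).
Accelerating Gaussian diffusions.
\emph{Annals of Applied Probability} 3, 897--913.

\bibitem{kwon}
C.~Kwon, P.~Ao and D.~J. Thouless (2005).
Structure of stochastic dynamics near fixed points.
\emph{Proceedings of the National Academy of Sciences} 102, 13029--13033.

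\bibitem{ma}
Y.-A. Ma, T.~Chen and E.~B. Fox (2015).
A complete recipe for stochastic gradient MCMC.
\emph{Advances in Neural Information Processing Systems} 28.

\end{thebibliography}
\end{document}
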